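# A Short Convergence Proof for the Nonmonotone Front Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mansueto's convergence theorem for the nonmonotone Front Descent method in bound-constrained multi-objective optimization. The original hyper-volume analysis is replaced by a comparison of two terms of one convergent subsequence. The hypotheses are unchanged. An additional induction shows that the conclusions, originally stated for a subsequence, hold for the whole sequence of sets.

**Keywords:** Multi-objective optimization · Front Descent · Nonmonotone line search

**MSC (2020):** 90C29 · 90C30

## 1 Introduction

This note concerns the problem

$$\min_{x\in\Omega}F(x)=(f_1(x),\dots,f_m(x))^\top,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$ and $\Omega$ is a closed, possibly unbounded, box.

Descent methods for (1) first dealt with one point at a time [3, 4]. Later versions update a list of points so as to approximate the Pareto front [1, 6], and were analyzed along *linked sequences* of points [8]. Lapucci, Mansueto and Pucci [7] proved that the lists of the Front Descent method approach stationarity as a whole, using the hyper-volume as a merit function.

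Nonmonotone line searches [5, 11] were brought to this setting by Mansueto [9]. His method tests trial points against a *reference set* built from earlier lists, and his main result, [9, Theorem 1], gives stationarity along a subsequence of lists. The proof shows that the hyper-volumes of the reference sets converge and bounds their increments from below by a lemma of [7]. It deduces that certain stepsizes vanish, and then contradicts the Armijo rule in the limit.

We prove the same theorem without volumes. An iteration that is far from stationarity improves some reference point by a fixed amount in every objective. Once this improvement has entered the reference sets, no later reference point can have nearly the same objective values as the old one. By compactness, this happens only finitely often. The argument also gives convergence of the whole sequence, which was left open in [9, Remark 4].

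The ingredients have precedents. Two terms of a convergent subsequence are compared within a nondominated list in [6, Proposition 6] and [7, Proposition 5.5], for linked sequences of the monotone method. A related packing argument is used for Direct Multisearch [2]. Our contribution is to apply this comparison to the reference points, where it replaces the entire hyper-volume analysis. The subsequence we use is that of [9], and the induction that extends the result follows Grippo, Lampariello and Lucidi [5]. All statement numbers refer to arXiv versions. Of the journal version [10] of [9] we could consult only the abstract, so our comparisons are with [9].

Section 2 describes the method and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats the whole sequence. Section 5 concludes.

## 2 The Nonmonotone Front Descent Framework

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)^\top$. A point $a$ *dominates* $b$ if $F(a)\le F(b)$ and $F(a)\ne F(b)$. For a finite set $A$, we write $\operatorname{nd}(A)$ for the set of its points that no point of $A$ dominates, and we call $A$ *stable* if $A=\operatorname{nd}(A)$. To *insert* $z$ into $A$ means to add $z$ and delete the points that $z$ dominates.

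For $x\in\Omega$, let $D(x,d)=\max_j\nabla f_j(x)^\top d$ and

$$\theta(x)=\min_{d:\;x+d\in\Omega}\;D(x,d)+\tfrac12\|d\|^2,$$

and let $v(x)$ be the unique minimizer. Restricting the maximum to $j\in I$ defines $\theta^I$ and $v^I$. Since $d=0$ is feasible, $\theta(x)\le0$, and $x$ is *Pareto-stationary* when $\theta(x)=0$. The inequality $\theta(x)\le 0$ gives $\frac12\|v(x)\|^2\le-\nabla f_1(x)^\top v(x)$. Therefore

$$D(x,v(x))\le\theta(x),\qquad\|v(x)\|\le2\|\nabla f_1(x)\|.\tag{2}$$

The stationarity of a finite set $X$ is measured by $\Theta(X)=\min_{x\in X}\theta(x)$.

Algorithm 1 restates the method `FPD_NMT` of [9], run without a stopping criterion.

> **Algorithm 1** (`FPD_NMT`)
>
> *Input:* a finite stable set $X^0\subseteq\Omega$, $\alpha_0\in(0,1]$, $\delta,\gamma\in(0,1)$, $M\in\mathbb N$, and tolerances $\sigma_k\ge0$.
>
> Let $T=\{\alpha_0\delta^h: h=0,1,\dots\}$ and $C^{-1}=\emptyset$. For $k=0,1,\dots$:
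>
> **Step 1.** Select an index $l(k)$ with $\max\{0,k-M\}\le l(k)\le k$, and set
> $$\bar C^k=\operatorname{nd}(C^{k-1}\cup X^{l(k)}),$$
> $$C^k=\bar C^k\cup\{x\in X^k: F(x)\not\le F(y)\text{ for all }y\in\bar C^k\}.$$
> Initialize $\hat X^k=C^k$.
>
> **Step 2.** Process each $x\in X^k$ in turn. Skip $x$ if a point of the current $\hat X^k$ dominates it. Otherwise perform the following two phases.
>
> - *Refinement.* If $\theta(x)\ge-\sigma_k$, set $\alpha=0$. If not, let $\alpha$ be the largest element of $T$ such that
> $$F(x+\alpha v(x))\le F(c)+\gamma\alpha D(x,v(x))\mathbf 1$$
> for some $c\in\hat X^k$ with $F(x)\le F(c)$. When no $c\in\hat X^k$ satisfies $F(x)\le F(c)$, use $c=x$ instead. In all cases, insert $z=x+\alpha v(x)$ into $\hat X^k$.
> - *Exploration.* For each nonempty $I\subset\{1,\dots,m\}$ with $\theta^I(z)<0$, provided $z$ is still in $\hat X^k$, insert $z+\beta v^I(z)$. Here $\beta$ is the largest element of $T$ such that $F(y)\not\le F(z+\beta v^I(z))$ for all $y\in\hat X^k$.
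>
> **Step 3.** Select a set $\bar X^{l(k)}$ among $\hat X^k$ and the sets $X^i$ with $\max\{0,k-M+1\}\le i\le k$. Set
> $$X^{k+1}=\operatorname{nd}(\hat X^k\cup\bar X^{l(k)}).$$

In [9], Steps 1 and 3 select a set of least hyper-volume. We never use this rule, so our results hold for it and for any other. All the sets are finite, and they lie in $\Omega$ because $\Omega$ is convex and $\alpha_0\le1$. For completeness, Appendix A checks that the line searches terminate.

The hypotheses of [9, Theorem 1] are the following three. They are in force from now on.

**Assumption 1.** In Step 2, a minimizer of $\theta$ over $X^k$ is processed first.

**Assumption 2.** $\bar X^{l(k-1)}=X^{l(k)}$ for every $k\ge1$.

**Assumption 3.** For some $x_0\in X^0$, the set $\mathcal L=\bigcup_{j=1}^m\{x\in\Omega: f_j(x)\le f_j(x_0)\}$ is compact.

## 3 A Short Convergence Proof

We use the usual weak dominance relation between sets [12].

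**Definition 1.** A set $A$ *covers* a point $b$ if $F(a)\le F(b)$ for some $a\in A$. We write $A\preceq B$ if $A$ covers every point of $B$.

This relation is transitive, and $\operatorname{nd}(A)\preceq A$ for finite $A$. Moreover,

$$\text{if a stable set $A$ covers $b$, then $b$ dominates no point of $A$.}\tag{3}$$

Indeed, the point of $A$ that covers $b$ would dominate the same point.

The first lemma reproves the facts about reference sets that we need from [9].

**Lemma 1.** *For every $k\ge0$:*

*(a) $X^k\preceq C^k\preceq C^{k-1}\cup X^{l(k)}$, and $X^{k+1}$ covers every point that ever belongs to $\hat X^k$;*

*(b) $X^k$ and $C^k$ are stable subsets of $\mathcal L$;*

*(c) for each $x\in X^k$ there is $c\in C^k$ with $F(x)\le F(c)$.*

*Proof.* (a) Step 1 gives $C^k\preceq C^{k-1}\cup X^{l(k)}$. Insertions discard only dominated points, so by Step 3 the set $X^{k+1}$ covers $\bar X^{l(k)}$ and every point that ever belongs to $\hat X^k$, including those of $C^k$. By Assumption 2, it follows that $X^k\preceq C^{k-1}\cup X^{l(k)}$ for $k\ge1$, and this is trivial for $k=0$. Since $C^k\subseteq C^{k-1}\cup X^{l(k)}\cup X^k$, we get $X^k\preceq C^k$.

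(b) The set $X^k$ is stable by construction. By (a) and (3), no point of $C^k$ dominates a point of $X^k$. By the definitions in Step 1, none dominates a point of $\bar C^k$. Hence $C^k\subseteq X^k\cup\bar C^k$ is stable. Next, $X^k\preceq C^k\preceq C^0\preceq X^0$, so by (3) the point $x_0$ dominates no point of $X^k$ or $C^k$. But it dominates every point of $\Omega\setminus\mathcal L$.

(c) If no $c\in\bar C^k$ works, Step 1 puts $x$ itself in $C^k$. ∎

**Definition 2.** For $\varepsilon>0$, iteration $k$ is *$\varepsilon$-active* if $\Theta(X^k)<-\max\{\sigma_k,\varepsilon\}$.

The next lemma is the standard lower bound on Armijo stepsizes, applied to the first point processed.

**Lemma 2.** *For every $\varepsilon>0$ there is $\eta>0$ such that each $\varepsilon$-active $k$ admits $c^k\in C^k$ and $y^k\in X^{k+1}$ with*

$$F(y^k)\le F(c^k)-\eta\mathbf 1.\tag{4}$$

*Proof.* By (2), $v$ is bounded on $\mathcal L$. Since the gradients are uniformly continuous on bounded sets, there is $t\in T$ such that

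$$\big(\nabla f_j(x+sv(x))-\nabla f_j(x)\big)^\top v(x)\le(1-\gamma)\varepsilon\qquad\text{for all }x\in\mathcal L,\ s\in[0,t]\text{ and }j.$$

Let $k$ be $\varepsilon$-active, let $x\in X^k\subseteq\mathcal L$ be the first point processed, and put $D_k=D(x,v(x))$. By (2) and Assumption 1, $D_k\le\theta(x)<-\max\{\sigma_k,\varepsilon\}$. The mean value theorem gives

$$F(x+tv(x))\le F(x)+t\big(D_k+(1-\gamma)\varepsilon\big)\mathbf 1\le F(x)+\gamma tD_k\mathbf 1.$$

When $x$ is processed, $\hat X^k=C^k$. As $X^k$ is stable and $X^k\preceq C^k$, (3) shows that $x$ is not skipped. By Lemma 1(c), its line search is run against points $c\in C^k$ with $F(x)\le F(c)$, and the last display shows that $t$ passes the test. Thus $\alpha\ge t$, and for some $c^k\in C^k$,

$$F(z)\le F(c^k)+\gamma\alpha D_k\mathbf 1\le F(c^k)-\gamma t\varepsilon\mathbf 1.$$

Since $X^{k+1}$ covers $z$, we can take $\eta=\gamma t\varepsilon$. ∎

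The last lemma replaces the hyper-volume analysis. Let $S=\bigcup_{i\ge0}X^{l(i)}$ be the union of the lists selected in Step 1.

**Lemma 3.** *For every $\eta>0$, only finitely many $k$ admit $c^k\in C^k$ and $y^k\in S$ satisfying (4).*

*Proof.* Suppose there are infinitely many. Since $c^k\in\mathcal L$, the vectors $F(c^k)$ converge to some $\bar F$ along a subsequence. Fix $k$ in this subsequence so large that

$$F(y^k)\le F(c^k)-\eta\mathbf 1<\bar F,$$

and fix $i$ with $y^k\in X^{l(i)}$. Now take $q\ge i$ in the subsequence so large that $F(y^k)<F(c^q)$. By Lemma 1(a), $C^q\preceq C^i\preceq X^{l(i)}$. So the stable set $C^q$ covers $y^k$, while $y^k$ dominates $c^q\in C^q$. This contradicts (3). ∎

The convergence theorem now follows.

**Theorem 1** ([9, Theorem 1]). *Under Assumptions 1–3, there is an infinite set $K\subseteq\{0,1,\dots\}$ with the following properties:*

*(i) if $\sigma_k=\sigma>0$ for all $k$, then $\Theta(X^k)\ge-\sigma$ for all sufficiently large $k\in K$;*

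*(ii) if $\sigma_k\to0$, then $\Theta(X^k)\to0$ as $k\to\infty$ in $K$.*

*Proof.* Let $K=\{k\ge0: k+1=l(i)\text{ for some }i\}$, which is infinite because $l(i)\ge i-M$. For $k\in K$ we have $X^{k+1}\subseteq S$. By Lemmas 2 and 3, for each $\varepsilon>0$ only finitely many $k\in K$ are $\varepsilon$-active. That is,

$$-\max\{\sigma_k,\varepsilon\}\le\Theta(X^k)\le0\qquad\text{for all large }k\in K.$$

Taking $\varepsilon=\sigma$ gives (i). Since $\varepsilon$ is arbitrary, (ii) follows as well. ∎

**Remark 1.** The proof relies on no external lemma. Besides the hyper-volume estimates, it dispenses with the continuity of $\theta$, with limits of directions and stepsizes, and with the stability of $\hat X^k$ during Step 2. It uses the exploration phase only through the fact that it consists of insertions.

## 4 Convergence of the Whole Sequence

In [9, Remark 4] it is suggested that passing to the whole sequence would need an additional forcing condition. No such condition is needed, because an iteration that is not active can lose very little.

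**Lemma 4.** *For every $\rho>0$ there is $\varepsilon'>0$ such that, if $k$ is not $\varepsilon'$-active, then each $x\in X^k$ admits $y\in X^{k+1}$ with $F(y)\le F(x)+\rho\mathbf 1$.*

*Proof.* The function $s\mapsto sD(x,v(x))+\frac12s^2\|v(x)\|^2$ attains its minimum over $[0,1]$ at $s=1$. Hence $D(x,v(x))+\|v(x)\|^2\le0$, that is, $\|v(x)\|^2\le-2\theta(x)$.

Let $G>0$ be a Lipschitz constant for all the $f_j$ on a ball containing $x$ and $x+v(x)$ for every $x\in\mathcal L$. Put $\varepsilon'=\rho^2/(2G^2)$, and let $x\in X^k$ with $k$ not $\varepsilon'$-active.

If $x$ is skipped or receives $\alpha=0$, then $X^{k+1}$ covers $x$ by Lemma 1(a). Otherwise

$$-\max\{\sigma_k,\varepsilon'\}\le\Theta(X^k)\le\theta(x)<-\sigma_k,$$

which forces $\theta(x)\ge-\varepsilon'$. Then $\|z-x\|\le\|v(x)\|\le\sqrt{2\varepsilon'}$, so $F(z)\le F(x)+\rho\mathbf 1$. Finally, $X^{k+1}$ covers $z$. ∎

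**Theorem 2.** *Under Assumptions 1–3, for each $\varepsilon>0$ only finitely many iterations are $\varepsilon$-active. Consequently, Theorem 1 holds with $K=\{0,1,\dots\}$.*

*Proof.* For $r\ge1$, let $K_r=\{k\ge0: k+r=l(i)\text{ for some }i\}$. Every $k$ lies in one of $K_1,\dots,K_{M+1}$, since $k+1\le l(k+M+1)\le k+M+1$. It therefore suffices to show, by induction on $r$, that $K_r$ contains finitely many $\varepsilon$-active indices for every $\varepsilon>0$. The case $r=1$ was settled in the proof of Theorem 1.

Let $r\ge2$ and $\varepsilon>0$. Take $\eta$ from Lemma 2, and $\varepsilon'$ from Lemma 4 with $\rho=\eta/r$. If $k\in K_r$, then $k+s\in K_{r-s}$ for $1\le s<r$. So, by the inductive hypothesis, for all large $k\in K_r$ none of $k+1,\dots,k+r-1$ is $\varepsilon'$-active.

If such a $k$ is $\varepsilon$-active, start from the point $y^k\in X^{k+1}$ of Lemma 2 and apply Lemma 4 at these $r-1$ iterations. This yields $w^k\in X^{k+r}\subseteq S$ with

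$$F(w^k)\le F(y^k)+(r-1)\rho\mathbf 1\le F(c^k)-\tfrac{\eta}{r}\mathbf 1.$$

By Lemma 3, this is possible for only finitely many $k$. ∎

**Corollary 1.** *Suppose also that $\sigma_k\to0$, and choose any $x^k\in X^k$ for each $k$. Then $\{x^k\}$ is bounded and all its accumulation points are Pareto-stationary.*

*Proof.* We have $x^k\in\mathcal L$ and $0\ge\theta(x^k)\ge\Theta(X^k)\to0$. The function $\theta(x)=\min_{y\in\Omega}\{D(x,y-x)+\frac12\|y-x\|^2\}$ is an infimum of continuous functions of $x$, hence upper semicontinuous. Every accumulation point $\bar x$ thus satisfies $\theta(\bar x)\ge0$, and so $\theta(\bar x)=0$. ∎

## 5 Conclusions

The convergence of nonmonotone Front Descent follows from three facts: the reference sets are stable, each covers its predecessor, and they lie in a common compact set. Together with the Armijo rule, these give the theorem of [9] and its extension to the whole sequence. Since the hyper-volume plays no part, Steps 1 and 3 may use any selection rule compatible with Assumption 2. Whether cheaper rules perform as well in practice remains to be tested.

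## Appendix A Finite Termination of the Line Searches

We recall the argument of [6, 9]. Suppose that the iterations before $k$ have been completed, so that $C^k$ is stable by the proof of Lemma 1.

*Refinement.* The search runs only when $D(x,v(x))\le\theta(x)<0$. As $\gamma<1$, differentiability gives $F(x+\alpha v(x))\le F(x)+\gamma\alpha D(x,v(x))\mathbf 1$ for all small $\alpha>0$. Every admissible $c$ satisfies $F(x)\le F(c)$, so the search terminates.

*Stability of $\hat X^k$.* This set starts as $C^k$, and it stays stable as long as each inserted point is not dominated by a current one. For exploration points, this follows from the acceptance rule. A refinement point satisfies $F(z)\le F(c)$, where $c$ is either a point of $\hat X^k$ or the unskipped point $x$. No current point dominates $c$, so none dominates $z$.

*Exploration.* Let $z,y\in\hat X^k$. By stability, either $f_j(z)<f_j(y)$ for some $j$, or $F(z)=F(y)$. In the first case, $f_j(z+\beta v^I(z))<f_j(y)$ for small $\beta>0$ by continuity. In the second, the same holds for any $j\in I$, because $\theta^I(z)<0$. Since $\hat X^k$ is finite, the search terminates.
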